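\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\def\cO{{\cal O}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}

\title{A Short Proof of the Duality Gap Bound \\ for the Smooth Optimization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Lu: when
Nesterov's smooth minimization method is applied to the dual of a non-smooth
strictly concave maximization problem, it solves both problems to accuracy
$\epsilon$ in $\cO(1/\sqrt{\epsilon})$ iterations. The algorithm, the hypotheses
and the constant are unchanged. The proof is a single induction. It keeps
Nesterov's estimate functions, and compares the solution of each of the two
subproblems with one explicit point. These points are chosen so that the
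resulting quadratic terms cancel exactly. No optimality condition, growth lemma,
Bregman distance or step-size inequality is needed. We then deduce an
$\cO(1/\epsilon)$ bound for a cheaper termination criterion whose complexity Lu
left open, and apply both results to sparse covariance selection.
\end{abstract}

\section{Introduction}

In \cite{Lu09}, Lu studied the maximization of $g(x)=\min_{u\in U}\phi(x,u)$ over
a set $X$ when the dual function $f(u)=\max_{x\in X}\phi(x,u)$ has a Lipschitz
continuous gradient. His approach is to minimize $f$ by Nesterov's method
\cite{Nest83,Nest05-1} and to average the maximizers found along the way. His
main result \cite[Theorem 2.2]{Lu09} states that the duality gap is then
$\cO(1/k^2)$ after $k$ iterations. Its proof quotes the central estimate from
\cite[Theorem 2]{Nest05-1}, writes the average in closed form, and applies
Jensen's inequality. The quoted estimate is in turn proved by an induction that
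needs a separate first step, a lemma on the growth of a strongly convex function
away from its minimizer, and an inequality between the step sizes.

Many analyses of accelerated methods have appeared since. Tseng \cite{Tseng08}
unified several such methods, together with their duality gap bounds, by means of
Bregman distances. Diakonikolas and Orecchia \cite{DiOr} and Gutman and Pe\~na
\cite{GuPe} use conjugate functions, while Wang and Abernethy \cite{WaAb} add two
regret bounds. Recent work treats accuracy certificates \cite{BuLi,GrWa} and the
computer search for simple proofs \cite{BUGDT}. The shortest arguments we know
are the inductions of Gasnikov and Nesterov \cite{GaNe} and Nesterov et al.\
\cite{NGGD} for variants of the method. They too rely on the growth lemma.

Our aim is to prove Lu's theorem, including the part quoted from
\cite{Nest05-1}, with as little as possible. The observation that shortens the
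proof is that the growth lemma gives more than the algorithm needs, and the
step-size inequality only serves to discard the surplus. Both can be replaced by
the \emph{definition} of strong convexity, applied once with weight $1/(k+2)$.
The average is carried along in the same induction, so it is never expanded.

We have not seen this exact cancellation used before, but the other ingredients
are known. The estimate functions, the left half of our invariant \eqref{inv} and
the comparison point $v$ are due to Nesterov \cite{Nest05-1}. The right half is
Lu's step \cite{Lu09}, done recursively as in the excessive gap technique
\cite{Nest05-2}. Starting the induction from total weight zero is also standard
(e.g., see \cite{NGGD}). Thus we simplify the estimate function argument and do
not offer a different mechanism for acceleration. Compared with an adaptation of
\cite{GaNe,NGGD} to Lu's setting, the saving is modest and lies in the
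replacement just described.

Section \ref{smooth} recalls the problem and the algorithm, proves Lu's theorem,
and then treats the cheaper termination criterion. Section \ref{cov} specializes
the results to sparse covariance selection, and Section \ref{concl} contains some
closing remarks.

\subsection{Notation}

All spaces are real and finite dimensional. The space containing $U$ carries an
arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|^*$ and pairing
$\langle\cdot,\cdot\rangle$. A function $h$ is strongly convex on $U$ with
modulus $\mu>0$ if
\begin{equation}\label{sc}
h((1-t)z+tu)\le(1-t)h(z)+t\,h(u)-\frac{\mu}{2}\,t(1-t)\|u-z\|^2
\end{equation}
for all $z,u\in U$ and $t\in[0,1]$. Adding an affine function to $h$ preserves
\eqref{sc}. We write $\cS^n$ for the symmetric $n\times n$ matrices, with the
trace inner product, the Frobenius norm $\|\cdot\|_F$ and the semidefinite order
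$\preceq$.

\section{Smooth optimization approach}\label{smooth}

We work in the setting of \cite[Section 2]{Lu09}. Let $X$ and $U$ be nonempty
compact convex sets. Let $\phi:X\times U\to\mathbb{R}$ be continuous, strictly
concave in $x$, and convex and differentiable in $u$. The primal and dual
problems are
\begin{equation}\label{prob}
\max_{x\in X}\Big\{g(x):=\min_{u\in U}\phi(x,u)\Big\},\qquad
\min_{u\in U}\Big\{f(u):=\max_{x\in X}\phi(x,u)\Big\}.
\end{equation}
Let $x(u)$ be the unique maximizer of $\phi(\cdot,u)$. The function $f$ is
convex, and its gradient is given by Danskin's formula \cite{Danskin} (see also
Remark \ref{rem-danskin}),
\begin{equation}\label{grad}
\nabla f(u)=\nabla_u\phi(x(u),u).
\end{equation}
It is assumed that $\|\nabla f(u)-\nabla f(u')\|^*\le L\|u-u'\|$ on $U$ for some
$L>0$. The prox-function $d$ is continuous and strongly convex on $U$ with
modulus $\sigma$, and need not be differentiable. Its minimizer is $u_0$, with
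$d(u_0)=0$, and $D:=\max_{u\in U}d(u)$.

We state the algorithm in terms of the functions
\begin{gather*}
\ell_k(u):=f(u_k)+\langle\nabla f(u_k),u-u_k\rangle,\qquad
q_k(u):=\ell_k(u)+\frac L2\|u-u_k\|^2,\\
\psi_k(u):=\frac L\sigma d(u)+\sum_{i=0}^k\frac{i+1}2\,\ell_i(u).
\end{gather*}
The points $y_k$ and $z_k$ below are called $u^{sd}_k$ and $u^{ag}_k$ in
\cite{Lu09}.

\medskip
\noindent{\bf Smooth Minimization Algorithm:}\\
For $k=0,1,2,\ldots$
\begin{itemize}
\item[1)] Set $x_k=\frac{k}{k+2}\,x_{k-1}+\frac2{k+2}\,x(u_k)$.
\item[2)] Let $y_k$ be any minimizer of $q_k$ over $U$.
\item[3)] Let $z_k$ be the minimizer of $\psi_k$ over $U$.
\item[4)] Set $u_{k+1}=\frac{k+1}{k+3}\,y_k+\frac2{k+3}\,z_k$.
\end{itemize}
{\bf end}
\medskip

The point $x_{-1}$ has weight zero, so we may take it in $X$. We also put
$\psi_{-1}=(L/\sigma)d$ and $y_{-1}=z_{-1}=u_0$, so that steps 3) and 4) hold for
$k=-1$ as well. We now prove the main theorem.

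\begin{theorem}[Lu {\cite[Theorem 2.2]{Lu09}}]\label{main}
For every $k\ge0$,
\begin{equation}\label{gap}
0\le f(y_k)-g(x_k)\le\frac{4LD}{\sigma(k+1)(k+2)}.
\end{equation}
Hence, for any $\epsilon>0$, the criterion $f(y_k)-g(x_k)\le\epsilon$ is met at
some $k\le2\sqrt{LD/(\sigma\epsilon)}$.
\end{theorem}

\begin{proof}
On $U$ we have
\begin{equation}\label{sand}
\ell_k\ \le\ \phi(x(u_k),\cdot)\ \le\ f\ \le\ q_k .
\end{equation}
The first inequality holds because, by \eqref{grad}, $\ell_k$ is a tangent of the
convex function $\phi(x(u_k),\cdot)$. The second is the definition of $f$. The
third follows by integrating the Lipschitz bound along a segment:
$f(u)-\ell_k(u)\le\int_0^1Lt\|u-u_k\|^2\,dt$.

Let $A_k=(k+1)(k+2)/4$. We show by induction on $k\ge-1$ that
\begin{equation}\label{inv}
A_kf(y_k)\ \le\ \psi_k(u)\ \le\ A_k\phi(x_k,u)+\frac{LD}\sigma,
\qquad\forall u\in U.
\end{equation}
For $k=-1$ this says $0\le d\le D$. Let $k\ge0$ and $u\in U$, write $y=y_{k-1}$
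and $z=z_{k-1}$, and set
\[
v=\frac{ky+2u}{k+2}\in U,\qquad w=\frac{(k+1)z+u}{k+2}\in U,\qquad
r=\frac{k+1}{k+2}\cdot\frac L2\|u-z\|^2 .
\]
Compare the minimizer $y_k$ with $v$. Step 4) gives $v-u_k=2(u-z)/(k+2)$, and
$\ell_k$ is affine, so \eqref{sand} yields
\begin{equation}\label{test-v}
A_kf(y_k)\le A_kq_k(v)\le A_{k-1}f(y)+\frac{k+1}2\,\ell_k(u)+r .
\end{equation}
Compare the minimizer $z$ with $w$. Since $\psi_{k-1}$ satisfies \eqref{sc} with
$\mu=L$,
\begin{equation}\label{test-w}
(k+2)\psi_{k-1}(z)\le(k+2)\psi_{k-1}(w)\le(k+1)\psi_{k-1}(z)+\psi_{k-1}(u)-r .
\end{equation}
Adding \eqref{test-v}, \eqref{test-w} and the induction hypothesis
$A_{k-1}f(y)\le\psi_{k-1}(z)$ leaves exactly $A_kf(y_k)\le\psi_k(u)$. For the
other half of \eqref{inv}, the induction hypothesis, \eqref{sand} and the
concavity of $\phi(\cdot,u)$ give
\[
\psi_k(u)-\frac{LD}\sigma\le A_{k-1}\phi(x_{k-1},u)+\frac{k+1}2\,\phi(x(u_k),u)
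\le A_k\phi(x_k,u).
\]

Minimizing over $u$ in \eqref{inv} gives the upper bound in \eqref{gap}. The
lower bound holds since $g(x_k)\le\phi(x_k,y_k)\le f(y_k)$. For the last
statement, take $k=\lfloor2\sqrt{LD/(\sigma\epsilon)}\rfloor$.
\end{proof}

\begin{remark}\label{rem-danskin}
Formula \eqref{grad} was used only for the first inequality in \eqref{sand},
which can also be checked directly. Let $p_t=u_k+t(u-u_k)$ with $t\in(0,1]$.
Convexity of $\phi(x(p_t),\cdot)$ gives
$f(p_t)\le(1-t)f(u_k)+t\phi(x(p_t),u)$, that is,
\[
f(u_k)+\frac{f(p_t)-f(u_k)}t\le\phi(x(p_t),u).
\]
Now let $t\downarrow0$. The left side tends to $\ell_k(u)$, and
$x(p_t)\to x(u_k)$ because $X$ is compact and every cluster point maximizes
$\phi(\cdot,u_k)$.
\end{remark}

Lu also showed, by a compactness argument, that $f(u_k)-g(x(u_k))\to0$
\cite[Theorem 2.5]{Lu09}. This gap is cheaper to evaluate, but he noted that the
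complexity of terminating on it was unknown \cite[Subsection 3.4]{Lu09}. As a
by-product, inequalities \eqref{inv} and \eqref{test-v} give a rate. Related
rates for unaveraged primal points of dual fast gradient methods are known under
strong concavity \cite{BeTe,KiFe,NePa}.

\begin{theorem}\label{last}
For every $k\ge1$,
\begin{equation}\label{gap-last}
0\le f(u_k)-g(x(u_k))\le\frac{18LD}{\sigma k}.
\end{equation}
Moreover, $g$ has a unique maximizer on $X$, and $x(u_k)$ converges to it.
\end{theorem}

\begin{proof}
Let $u^*$ minimize $f$, and let $f^*=f(u^*)$, which equals $\max_Xg$ by
\eqref{gap}. Keep $y$ and $z$ as above, and put $C=LD/\sigma$, $\tau=2/(k+2)$ and
$\delta=C/A_{k-1}$. Applying \eqref{sc} to $d$ with $t=1/2$ shows that
$\frac L2\|u-u'\|^2\le4C$ for all $u,u'\in U$. By \eqref{sand}, $\ell_i\ge f-4C$
for all $i$, and hence $\psi_{k-1}\ge A_{k-1}(f-4C)$. Also, by \eqref{inv},
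\[
A_{k-1}f(y)\le\psi_{k-1}(z)\le\psi_{k-1}(u^*)\le A_{k-1}(f^*+\delta).
\]
Thus $f(y)\le f^*+\delta$ and $f(z)\le f^*+\delta+4C$. Since
$u_k=(1-\tau)y+\tau z$,
\[
f(u_k)\le f^*+\delta+4\tau C .
\]
Next divide \eqref{test-v} by $A_k$, use $\ell_k\le\phi(x(u_k),\cdot)$ and
$r/A_k\le4\tau^2C$, and minimize over $u$. This gives
\[
f^*\le(1-\tau)(f^*+\delta)+\tau g(x(u_k))+4\tau^2C .
\]
Combining the last two inequalities, we obtain
\[
0\le f(u_k)-g(x(u_k))\le\frac\delta\tau+8\tau C
=\frac Ck\Big(18+\frac2{k+1}-\frac{32}{k+2}\Big)\le\frac{18C}k .
\]
In particular, $g(x(u_k))\to f^*$. Since $g\le\phi(\cdot,u^*)\le f^*$, every
maximizer of $g$ and every cluster point of $\{x(u_k)\}$ maximizes
$\phi(\cdot,u^*)$, and so equals $x(u^*)$. As $X$ is compact, the last statement
follows.
\end{proof}

\section{Sparse covariance selection}\label{cov}

In this section we recover \cite[Theorem 3.3]{Lu09} and add the corresponding
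bound for the cheaper criterion. Given a sample covariance matrix
$\Sigma\in\cS^n$, a penalty $\rho>0$ and bounds $0<\alpha<\beta<\infty$, the
problem studied in \cite{DaBaEl,Lu09} is
\[
\max_{X\in\cX}\ \log\det X-\langle\Sigma,X\rangle-\rho\sum_{i,j}|X_{ij}|,
\qquad\cX:=\{X\in\cS^n:\alpha I\preceq X\preceq\beta I\}.
\]
It has the form \eqref{prob} on $\cX\times\cU$, where
\[
\phi(X,U)=\log\det X-\langle\Sigma+\rho U,X\rangle,\qquad
\cU:=\{U\in\cS^n:|U_{ij}|\le1\ \ \forall i,j\}.
\]
Fix $U_0\in\cU$, and run the algorithm with the Frobenius norm,
$d(U)=\|U-U_0\|_F^2/2$, $\sigma=1$ and $L=\rho^2\beta^2$.

\begin{theorem}
Let $R=\max_{U\in\cU}\|U-U_0\|_F$, so that $R=n$ if $U_0=0$. The gap in
\eqref{gap} is at most $\epsilon$ at some
$k\le\sqrt2\rho\beta R/\sqrt\epsilon$. The gap in \eqref{gap-last} is at most
$\epsilon$ for all $k\ge9\rho^2\beta^2R^2/\epsilon$.
\end{theorem}

\begin{proof}
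The Lipschitz condition entered Section \ref{smooth} only through $f\le q_k$, so
it suffices to verify this inequality. Let $\bar X=X(U_k)$. Since $\phi$ is
affine in $U$, we have $\ell_k=\phi(\bar X,\cdot)$. On $\cX$, the second
derivative of $\log\det$ in a direction $H$ is
$-{\rm Tr}(X^{-1}HX^{-1}H)\le-\|H\|_F^2/\beta^2$. Expanding $\phi(\cdot,U_k)$
about its maximizer $\bar X$, we get for all $X\in\cX$ and $U\in\cU$
\[
\phi(X,U)-\ell_k(U)\le-\frac{\|X-\bar X\|_F^2}{2\beta^2}
-\rho\langle U-U_k,X-\bar X\rangle\le\frac{\rho^2\beta^2}2\|U-U_k\|_F^2 .
\]
Maximizing over $X$ gives $f\le q_k$. Now apply Theorems \ref{main} and
\ref{last} with $D=R^2/2$.
\end{proof}

\section{Concluding remarks}\label{concl}

In this paper we proved Lu's duality gap bound by one induction, in which each
step of the algorithm is used once. All the calculus is confined to
\eqref{sand}. Consequently, \eqref{gap} remains valid when $\phi$ is merely
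concave in $x$, for any affine functions $\ell_k$ and points $x(u_k)\in X$ that
satisfy \eqref{sand}. Treating such two-sided bounds as the only hypothesis is
the viewpoint of Devolder et al.\ \cite{DGN}.

We do not know whether the rate in Theorem \ref{last} is sharp. It concerns the
algorithm with fixed $L$, and so it does not settle the convergence of the
variant in \cite[Subsection 3.4]{Lu09} that updates $\beta$ and restarts.

\end{document}
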